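# Approximating the Pareto Frontier for Dendritic Connectivity Beyond Tree-Structured Networks

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Shi et al. gave a fully polynomial-time approximation scheme (FPTAS) for the Pareto frontier of dam placement with the dendritic connectivity index DCI$_P$, on trees with impassable dams. We extend this theorem to networks with cycles and to independent, partially passable dams, for any fixed number of additive and connectivity objectives. On networks of bounded treewidth we obtain an FPTAS. Our other algorithms assume that every site can be left undammed, and that it is then fully passable and has minimum cost. On planar and other minor-free networks we obtain a polynomial-time approximation scheme (PTAS). For DCI$_P$ this scheme is efficient: the exponent of the running time does not depend on the accuracy $\epsilon$. On arbitrary networks, with energy as the only additive benefit, we approximate connectivity and costs within $1\pm\epsilon$ while retaining a $(1-\epsilon)/3$ share of the energy. Unless P = NP, there is no FPTAS on planar networks and no PTAS on arbitrary networks. For energy and DCI$_P$, this determines which minor-closed classes admit each kind of scheme.

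## 1 INTRODUCTION

Hydropower planning trades energy against the ability of fish to move through a river system. The *Dendritic Connectivity Index* of Cote et al. [6] measures this ability in two ways. DCI$_D$ concerns journeys from the river mouth, and DCI$_P$ concerns journeys between two random locations. Rivers are usually modeled as trees, but deltas, braided reaches and canals create cycles. A fish can then bypass a dam, so the effect of one dam depends on decisions made along other routes.

Wu et al. [21] gave an FPTAS for Pareto frontiers on trees. Shi et al. [18, Theorem 3] extended it to DCI$_P$ with impassable dams. Later work scaled up the tree algorithm [11]. Partial passability was treated by Wu, Sheldon and Zilberstein [22], whose FPTAS maximizes one connectivity objective under a budget, again on trees. On graphs of bounded treewidth, Könen, Röglin and Stuck [14] compute exact Pareto sets for cuts, spanning trees and tours, in time that depends on the possibly exponential sizes of intermediate Pareto sets. On general graphs, merely evaluating a plan contains two-terminal reliability, which is #P-hard [20]. A randomized approximation scheme for that evaluation problem appeared recently [8]. We know of no earlier approximation guarantee for the energy–DCI$_P$ frontier on networks with cycles.

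**Our Contributions:** We consider a fixed number of objectives and independent dams with arbitrary passabilities. (1) We give an FPTAS on networks of bounded treewidth. This contains the theorem of [18]. (2) For *free-flowing* instances, in which every site can be left fully open at minimum cost, we give a PTAS on networks that exclude a fixed minor. For DCI$_P$ it is an efficient PTAS (EPTAS). (3) For free-flowing instances on *arbitrary* networks, we lose only a factor arbitrarily close to 3, and only in additive benefits such as energy. (4) We prove that the schemes in (1) and (2) extend to no further minor-closed class unless P = NP.

Several tools are borrowed. Computing reliability from connection patterns on a small boundary goes back to Rosenthal [17]. Keeping one solution per geometric cell is standard [15]. Contraction decomposition is due to Klein [13] and to Demaine, Hajiaghayi and Kawarabayashi [7]. The three spanning trees of Section 5 come from Jaeger's proof of the 8-flow theorem [12]. The main new step is Lemma 3. It allows far coarser rounding than the usual error analysis, because accumulated errors can be repaired by giving up a few dams.

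**Preview of Results:** For energy and DCI$_P$ on free-flowing instances, the results are as follows.

| Networks | Algorithm | Impossible unless P = NP |
|---|---|---|
| Bounded treewidth | FPTAS | |
| Planar, or excluding a fixed minor | EPTAS | FPTAS on planar networks |
| Arbitrary | $1-\epsilon$ of DCI$_P$ and $(1-\epsilon)/3$ of the energy | PTAS |

## 2 PROBLEM FORMULATION

In this section we define connectivity on networks with cycles and then state the optimization problem.

### 2.1 Formal Definition of Connectivity

A network is a multigraph $G=(V,E)$. Vertices are river sections and edges are dam sites. Each edge $e$ has a finite nonempty list of *options*, such as building or not building a dam. A *plan* $\pi$ selects an option $\pi_e$ for every edge.

A *connectivity objective* has vertex weights $a_v,b_v\ge0$. For each edge and option, it also specifies a probability distribution on four states: closed, open in one direction, open in the other, and open in both. Edges take their states independently. We write $u\leadsto v$ if $u=v$ or there is an open directed path from $u$ to $v$. The objective, to be maximized, is
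$$F(\pi)=\sum_{u,v\in V}a_ub_v\Pr\nolimits_\pi[u\leadsto v].$$
We scale the weights so that $\sum_v a_v=\sum_v b_v=1$. Thus $0\le F\le1$.

Let $c_v\ge0$ be the length of section $v$, let $L=\sum_vc_v$, and let $s$ be the mouth. Up to a factor of 100, DCI$_P$ is the case $a_v=b_v=c_v/L$, and DCI$_D$ is the case $a_s=1$, $b_v=c_v/L$. With impassable dams, DCI$_P$ equals $\sum_i l_i^2/L^2$, where the $l_i$ are the lengths of the connected parts, as in [18]. Different objectives may use different passabilities, for instance for different species.

### 2.2 Encoding of the Multi-Objective Problem

An *additive objective* has the form $f(\pi)=\sum_ef_e(\pi_e)$ with $f_e\ge0$. It is either a *benefit*, to be maximized, or a *cost*, to be minimized. Energy is a benefit. An instance has a fixed total number $d$ of objectives, rational data, and bit length $N\ge4$. We assume that $1/\epsilon\ge2$ is an integer.

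A set of plans *$\epsilon$-approximates* the Pareto frontier if, for every plan $\pi^*$, it contains a plan $\pi$ such that:

- every benefit and connectivity objective of $\pi$ is at least $1-\epsilon$ times that of $\pi^*$;
- every cost of $\pi$ is at most $1+\epsilon$ times that of $\pi^*$.

An instance is *free-flowing* if every edge has an option $0$ ("no dam") that minimizes each cost $f_e$ and that, in every connectivity objective, makes the edge open in both directions with probability one. The energy–connectivity problem of [18] is free-flowing, since an existing impassable dam can be encoded by omitting its edge.

Let $\Lambda\ge1$ be a known integer such that every nonzero value of every connectivity objective is at least $2^{-\Lambda}$. We can always take $\Lambda=O(N)$, because a nonzero value is at least a product of two weights and one positive probability per edge. For DCI$_P$, the terms with $u=v$ give $F\ge1/|V|$, so $\Lambda=O(\log N)$ suffices. The same holds for DCI$_D$ if $c_s/L\ge N^{-O(1)}$.

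## 3 DP ALGORITHM

We first give a dynamic program (DP) for networks of treewidth at most $t$, where $t\ge1$. Call the $n=|V|+|E|$ vertices and edges *elements*. A vertex *touches* itself, and an edge touches its ends. The *boundary* $\partial P$ of a set $P$ of elements consists of the vertices touched both by an element of $P$ and by an element outside $P$.

**Lemma 1.** *In time $C(t)N^{O(1)}$ we can recursively split the set of all elements in two, down to singletons, so that each of the $2n-1$ resulting sets has at most $3t+3$ boundary vertices and each element lies in at most $h=O(\log N)$ of them.*

**Proof.** By [2, 3], we can find in this time a rooted binary tree decomposition of width at most $3t+2$ and depth $O(\log N)$. Assign each element to a node whose bag contains the vertices it touches. At a node $y$, first separate the elements assigned to each child subtree from those assigned to $y$ itself. This takes at most two splits. Then split the elements of $y$ by repeated halving. Omit empty sets.

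Every set created at $y$ consists of whole child subtrees and some elements of $y$, so its boundary lies in the bag of $y$. Each element goes through $O(\log N)$ splits. $\square$

We call these sets *pieces*. The restriction of a plan $\pi$ to the edges of a piece $P$ is written $\pi|P$.

### 3.1 Applying the DP Algorithm to Connectivity

Fix a connectivity objective and introduce two extra vertices $\sigma$ and $\tau$. A *configuration* of $P$ consists of:

- a state for every edge of $P$;
- optionally, one arc $\sigma\to u$ with $u\in P\cap V$;
- optionally, one arc $v\to\tau$ with $v\in P\cap V$.

Its *weight* under a partial plan is the probability of the edge states, multiplied by $a_u$ and by $b_v$ when the corresponding arcs are present.

Its *type* is a tuple $\omega=(\alpha,\beta,R,\bar R)$. The bits $\alpha,\beta$ record whether the two optional arcs are present. The relation $R$ is reachability in the configuration, restricted to $\partial P\cup\{\sigma,\tau\}$. The relation $\bar R\supseteq R$ is defined in the same way after opening all edges of $P$ in both directions. There are at most $D=2^{O(t^2)}$ types.

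The *table* $\Phi$ of a partial plan lists the total weight $\Phi(\omega)\in[0,1]$ of the configurations of each type. At the root piece, $F$ is the sum of the entries with $\alpha=\beta=1$ and $(\sigma,\tau)\in R$.

**Lemma 2.** *(a) If $P$ splits into $P_1$ and $P_2$, each table entry of $P$ is a sum of products $\Phi_1(\omega_1)\Phi_2(\omega_2)$, over a set of pairs that does not depend on the plan.*

*(b) In a free-flowing instance, fix the options outside $P$. Let $\pi^0$ complete them with option $0$ throughout $P$. There are $\lambda(\omega),\mu(\omega)\in[0,1]$ such that every completion $\pi$, with table $\Phi$ on $P$, satisfies*
$$F(\pi)=\sum_\omega\lambda(\omega)\Phi(\omega),\qquad F(\pi^0)-F(\pi)=\sum_\omega\mu(\omega)\Phi(\omega).$$

**Proof.** (a) A configuration of $P$ is a pair of configurations of $P_1$ and $P_2$ with $\alpha_1+\alpha_2\le1$ and $\beta_1+\beta_2\le1$. The weights multiply. A path can pass between the two parts only at a vertex of $\partial P_1\cap\partial P_2$, and $\partial P\subseteq\partial P_1\cup\partial P_2$. Hence $R$ is the restriction of the transitive closure of $R_1\cup R_2$, and likewise for $\bar R$. The two types therefore determine the type of the union.

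(b) Consider the configurations of the complement of $P$ that contain exactly the optional arcs missing from $\omega$. Their total weight is at most 1. Let $\lambda(\omega)$ be the weight of those that, together with $R$, connect $\sigma$ to $\tau$. Define $\bar\lambda(\omega)\ge\lambda(\omega)$ in the same way using $\bar R$.

The first identity follows as in (a). The relation $\bar R$ depends only on the optional arcs and not on the edge states. Summing over the states thus gives $F(\pi^0)=\sum_\omega\bar\lambda(\omega)\Phi(\omega)$. Take $\mu=\bar\lambda-\lambda$. $\square$

The algorithm has parameters $\delta,\eta\in(0,1)$ and processes the pieces bottom-up.

**Combination Step:** The candidates at a single edge are its options, and the only candidate at a single vertex is the empty plan. At a larger piece, the candidates are all unions of one retained plan from each child. For each candidate we compute exactly its additive values and one table per connectivity objective.

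**Pruning Step:** Two candidates lie in the same *cell* if both of the following hold.

- For each additive objective, their values are both zero or lie in the same interval $((1+\delta)^j,(1+\delta)^{j+1}]$, $j\in\mathbb Z$.
- For each table entry, their values are both at most $\eta$ or lie in the same interval $(\eta(1+\delta)^j,\eta(1+\delta)^{j+1}]$, $j\ge0$.

We retain one candidate from each nonempty cell. In a free-flowing instance we also retain the all-$0$ partial plan. The output is the set retained at the root.

Nonzero additive values lie between $2^{-O(N)}$ and $2^{O(N)}$. So the number of plans retained at a piece is at most
$$O(N/\delta)^{d}\cdot O\big(\delta^{-1}\log(2/\eta)\big)^{dD}.\tag{1}$$
All table entries have $N^{O(1)}$ bits. The running time after Lemma 1 is polynomial in (1), $N$ and $D$, with an absolute exponent.

### 3.2 Rounding Scheme for Bounded Treewidth

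**Theorem 1.** *For fixed $t$ and $d$, the DP algorithm is an FPTAS for the Pareto frontier on networks of treewidth at most $t$. The instance need not be free-flowing.*

**Proof.** Every positive table entry is at least $2^{-O(N)}$. Choose $\eta=2^{-O(N)}$ below this bound, and let $\delta=\epsilon/(4n)$. Candidates in one cell then agree within a factor $1+\delta$ in every coordinate, and (1) is polynomial in $N$ and $1/\epsilon$.

Fix $\pi^*$. We claim that each piece $P$ retains a plan whose coordinates agree with those of $\pi^*|P$ within a factor $(1+\delta)^{2|P|-1}$, in both directions. This is clear for singletons. For a larger piece, combine the plans given by induction for the two children. By Lemma 2(a), the union has error at most $(1+\delta)^{2|P|-2}$. Pruning contributes one more factor $1+\delta$. At the root the error is at most $e^{\epsilon/2}\le1+\epsilon$. $\square$

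The tree objectives of [21] also allow an option to add a reward at an end $x$ of its edge. To include them, let that edge carry the optional arc $x\to\tau$, weighted by the reward. Only the singleton tables change, and nonzero entries remain between $2^{-O(N)}$ and $2^{O(N)}$, so the same proof applies.

### 3.3 Coarser Rounding for Free-Flowing Instances

In Theorem 1, errors from all pieces multiply. This forces $\delta\le\epsilon/n$ in the analysis and puts $t$ in the exponent of $N$. We now avoid this. The idea is that rounding can hurt connectivity at a piece only in proportion to what removing all its dams would gain. When that gain is large compared with the benefit of the piece, we can afford to remove the dams.

**Lemma 3.** *On a free-flowing instance, the DP algorithm with*
$$\delta=\frac{\epsilon^2}{32d^2\Lambda h},\qquad \eta=\frac{\epsilon\,2^{-\Lambda}}{16nD}$$
*$\epsilon$-approximates the Pareto frontier. It runs in time $N^{O(d)}(\Lambda\log N/\epsilon)^{g(t,d)}$ for some function $g$.*

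**Proof.** The running time follows from (1) and Lemma 1. For correctness, fix $\pi^*$. We ignore maximized objectives that vanish at $\pi^*$. Let $F_i$ range over the remaining connectivity objectives and $f_j$ over the remaining benefits. Put
$$w(P)=\sum_j\frac{f_j(\pi^*|P)}{f_j(\pi^*)},\qquad K=\frac{4d\Lambda}{\epsilon}.$$
Each edge lies in at most $h$ pieces, so $\sum_Pw(P)\le dh$.

We transform $\pi^*$ into an output plan. Start with $\pi=\pi^*$ and visit the pieces in post-order. Each visit to a piece $P$ will make $\pi|P$ a retained plan. Hence $\pi|P$ is a candidate when $P$ is reached. At that moment, let $\pi^0$ be $\pi$ with option $0$ throughout $P$, and set
$$x_i(P)=\ln\frac{F_i(\pi^0)}{F_i(\pi)}\ge0 .$$
If $x_i(P)>Kw(P)$ for some $i$, we *reset* $P$: we replace $\pi$ by $\pi^0$. Otherwise we replace $\pi|P$ by the retained plan in its cell, and call the resulting full plan $\pi'$.

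*Connectivity.* We show by induction over the visits that $F_i(\pi)\ge(1-\epsilon/2)F_i(\pi^*)$. In particular $F_i(\pi)\ge2^{-\Lambda-1}$, so $x_i(P)$ is well defined. A reset multiplies $F_i$ by $e^{x_i(P)}\ge1$.

Suppose that $P$ is not reset. The old and new tables satisfy
$$(1-\delta)\Phi(\omega)-\eta\le\Phi'(\omega)\le(1+\delta)\Phi(\omega)+\eta .$$
The two identities of Lemma 2(b) give, respectively,
$$F_i(\pi')\ge F_i(\pi)-\delta F_i(\pi)-D\eta,$$
$$F_i(\pi')\ge F_i(\pi)-\delta\big(F_i(\pi^0)-F_i(\pi)\big)-D\eta .$$
We have $\min\{1,e^x-1\}\le2x$ for $x\ge0$, and $x_i(P)\le Kw(P)$. Also $D\eta\le\frac{\epsilon}{8n}F_i(\pi)$. Therefore
$$F_i(\pi')\ge(1-\theta_P)F_i(\pi),\qquad\text{where }\theta_P=2\delta Kw(P)+\frac{\epsilon}{8n}.$$
Summing over all pieces gives $\sum_P\theta_P\le2\delta Kdh+\epsilon/4=\epsilon/2$. Any product of distinct factors $1-\theta_P$ is thus at least $1-\epsilon/2$, which completes the induction.

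*Total size of the resets.* Let $\mathcal R$ be the set of reset pieces. The final plan satisfies
$$1\ge F_i(\pi)\ge2^{-\Lambda-1}\exp\Big(\sum_{P\in\mathcal R}x_i(P)\Big).$$
Hence $\sum_{P\in\mathcal R}x_i(P)\le2\Lambda$ for each $i$. By the reset rule, $K\sum_{P\in\mathcal R}w(P)\le2d\Lambda$, that is,
$$\sum_{P\in\mathcal R}w(P)\le\epsilon/2.\tag{2}$$

*Additive objectives.* Let $\ell(P)\le h$ be the height of $P$, with singletons at height 1. Induction on $\ell(P)$ shows that the following hold after the visit to $P$.

- Each cost of $\pi|P$ is at most $(1+\delta)^{\ell(P)}$ times that of $\pi^*|P$.
- Each benefit of $\pi|P$ is at least $(1+\delta)^{-\ell(P)}$ times the benefit of $\pi^*$ on those edges of $P$ that lie in no reset piece contained in $P$.

Indeed, values add over the children and pruning changes them by a factor at most $1+\delta$. After a reset, the first claim holds because option $0$ is cheapest, and the second is trivial.

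Since $(1+\delta)^h\le1+\epsilon/2$, the final costs are within $1+\epsilon$. By (2), each final benefit is at least $(1-\epsilon/2)^2f_j(\pi^*)\ge(1-\epsilon)f_j(\pi^*)$. $\square$

The resets occur only in the analysis. The algorithm never needs to know $\pi^*$.

## 4 PLANAR AND MINOR-FREE NETWORKS

Consider a free-flowing instance and a set $Z\subseteq E$. Changing a plan to option $0$ on $Z$ neither lowers connectivity nor raises a cost. Each benefit falls by at most the amount that the plan earned on $Z$.

The plans with option $0$ on $Z$ are exactly the plans of a free-flowing instance on the contracted graph $G/Z$. To form it, add the weights of merged vertices and keep each edge of $Z$ as a loop whose only option is $0$. All objective values are preserved, so $\Lambda$ remains valid. Loops do not affect treewidth.

We use the following theorem of [7]. *For a fixed graph $H$, given an $H$-minor-free graph $G$ and an integer $p$, one can partition $E$ in polynomial time into sets $Z_1,\dots,Z_p$ such that every $G/Z_i$ has treewidth $O_H(p)$.* It applies to multigraphs by placing parallel edges in the same set.

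**Theorem 2.** *Fix $H$ and $d$. For free-flowing instances on $H$-minor-free networks, an $\epsilon$-approximation of the Pareto frontier can be computed in time $N^{c}(\Lambda\log N)^{g}$. Here $c$ depends only on $H$ and $d$, and $g$ depends only on $H$, $d$ and $\epsilon$. This is always a PTAS. It is an EPTAS if $\Lambda=O(\log N)$, and in particular if all connectivity objectives are of type DCI$_P$.*

**Proof.** Take $p=2d/\epsilon$. Apply Lemma 3 with accuracy $\epsilon/2$ to each $G/Z_i$, and return all the plans found.

Fix $\pi^*$, and let $f_j$ range over the benefits that are positive at $\pi^*$. Since $\sum_i\sum_jf_j(\pi^*|Z_i)/f_j(\pi^*)\le d$, some $Z_i$ carries at most an $\epsilon/2$ share of every benefit. Changing $\pi^*$ to option $0$ on this set gives a plan for $G/Z_i$. It keeps a $1-\epsilon/2$ share of every benefit and is no worse in the other objectives. Lemma 3 approximates this plan within $\epsilon/2$, which proves the guarantee.

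The treewidth is $O_H(d/\epsilon)$, which gives the running time. Finally, $\Lambda=O(N)$ is always valid, and $(\log N)^{2g}\le C(g)N$. $\square$

## 5 ARBITRARY NETWORKS

We now show that every network can be contracted to treewidth two while sparing a third of the energy of any plan.

Call two non-bridge edges *equivalent* if every cycle contains both or neither. Choose one representative from each class. Form $G'$ by contracting all bridges and all non-representatives. For a set $T$ of representatives, let $Z(T)$ be the union of their classes.

**Lemma 4.** *(a) We can find in polynomial time three maximal spanning forests $T_1,T_2,T_3$ of $G'$ such that no edge lies in all three.*

*(b) If $T$ is a maximal spanning forest of $G'$ and $Y\subseteq T$, then $G/Z(T\setminus Y)$ has treewidth at most $2|Y|+2$.*

**Proof.** (a) An edge cut of $G'$ is an edge cut of $G$ that consists of representatives. It cannot have size one, since it would be a bridge. It cannot have size two, since every cycle meets a cut an even number of times and the two edges would be equivalent. So each component of $G'$ with more than one vertex is 3-edge-connected.

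Doubling its edges makes it 6-edge-connected. By the theorem of Tutte and Nash-Williams, a 6-edge-connected multigraph has three edge-disjoint spanning trees, and they can be found in polynomial time [19]. Each original edge occurs in at most two of them.

(b) Call an edge set *even* if every vertex has even degree in it. Even sets of $G$ are sums of cycles modulo 2, so they are unions of classes. For any $Z$, the even sets of $G/Z$ are exactly the sets $C\setminus Z$ with $C$ even in $G$.

First let $Y=\emptyset$, and take a representative $e\notin T$. Its fundamental cycle in $G'$ extends to an even set $C$ of $G$ in which all representatives other than $e$ belong to $T$. Thus $C\setminus Z(T)$ is the class of $e$. So every class that survives in $G/Z(T)$ is even, and every even set of $G/Z(T)$ is a union of such classes. A cycle is a minimal nonempty even set, so each cycle is a single class. Distinct cycles are therefore edge-disjoint. Every block is then an edge or a cycle, and the treewidth is at most two.

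For general $Y$, delete $Y$ from $G/Z(T\setminus Y)$. The other edges of $Z(Y)$ now lie on no cycle. Contract them, which changes no block containing a cycle, and call the result $G''$. Identifying the ends of each edge of $Y$ turns $G''$ into $G/Z(T)$. Undoing one identification raises treewidth by at most one, so $G''$ has treewidth at most $|Y|+2$. Restoring the edges of $Y$ adds at most $|Y|$. $\square$

For several benefits we also use swap rounding [5]. *Given a convex combination $x$ of bases of a matroid, it samples in polynomial time a base $T$ with $\Pr[e\in T]=x_e$ and $\Pr[e,e'\in T]\le x_ex_{e'}$ for $e\ne e'$.*

**Theorem 3.** *Fix $d$. For a free-flowing instance on any network, we can compute a set of plans with the following property. For every plan $\pi^*$, the set contains a plan with at least $1-\epsilon$ times each connectivity objective of $\pi^*$, at most $1+\epsilon$ times each cost, and at least $(1-\epsilon)/3$ times each benefit.*

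*(a) With one benefit, the algorithm is deterministic and polynomial in $N$ and $1/\epsilon$.*

*(b) With several benefits, it is randomized, is polynomial in $N$ for fixed $\epsilon$, and succeeds with probability at least $1-2^{-N}$.*

**Proof.** (a) Apply Theorem 1 to the three graphs $G/Z(T_i)$, which have treewidth at most two. No edge lies in all three sets $Z(T_i)$. So one of them carries at most two thirds of the benefit of $\pi^*$. Changing $\pi^*$ to option $0$ on that set keeps a third of the benefit and harms no other objective. Theorem 1 approximates the resulting plan.

(b) Let $x$ be the average of the indicator vectors of $T_1,T_2,T_3$, so that $x_e\le2/3$. Put $\theta=\epsilon^2/(5d)$. Draw $2N$ independent forests $T$ by swap rounding. For each $T$ and each $Y\subseteq T$ with $|Y|\le d/\theta$, apply Theorem 1 to $G/Z(T\setminus Y)$. Lemma 4(b) bounds the treewidth in terms of $d$ and $\epsilon$.

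Fix $\pi^*$. For each benefit $j$ that is positive at $\pi^*$, let $w_j(e)$ be the share of it earned on the class of the representative $e$. Call $e$ *heavy* if $w_j(e)>\theta$ for some $j$. There are at most $d/\theta$ heavy representatives, so the algorithm tries the set $Y$ of heavy members of $T$.

Changing $\pi^*$ to option $0$ on $Z(T\setminus Y)$ loses at most a share
$$W_j=\sum_{e\text{ not heavy}}w_j(e)\,\mathbf 1[e\in T]$$
of benefit $j$. Its mean is at most $2/3$. The covariances are nonpositive, so its variance is at most $\theta/4$. Chebyshev's inequality gives $\Pr[W_j>2/3+\epsilon/3]\le9/(20d)$.

With probability at least $1/2$, one sample therefore keeps a $(1-\epsilon)/3$ share of every benefit. Theorem 1 then gives $(1-\epsilon)^2/3$. There are at most $2^N$ plans $\pi^*$, so the probability that some plan is missed by all samples is at most $2^N2^{-2N}$. Running the algorithm with $\epsilon/2$ gives the stated bounds. $\square$

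The algorithms return exact objective values for their plans, although evaluating an arbitrary plan is #P-hard.

## 6 HARDNESS RESULTS

The lower bounds use the simplest version of the problem. The objectives are energy and DCI$_P$. Each site may be left open, or may receive an impassable dam that produces one unit of energy. Sections of length zero are allowed.

**Theorem 4.** *Unless P = NP, this problem has (a) no FPTAS on planar networks and (b) no PTAS on arbitrary networks.*

**Proof.** Given a graph $\Gamma$ with $r$ vertices and $m\ge2$ edges, subdivide each edge by a *terminal* of length 1. Give the original vertices length 0.

(a) Finding a minimum connected vertex cover of a connected planar graph $\Gamma$ is NP-hard [10]. Let $\kappa$ be its size. The subdivided network is planar, and DCI$_P=1$ exactly when all terminals are connected.

If a tree contains all terminals, its original vertices form a connected vertex cover $U$, and it has $m+|U|-1$ edges. Conversely, each connected vertex cover gives such a tree. The maximum energy subject to DCI$_P=1$ is thus $m-\kappa+1$.

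Energy and $m^2\cdot\mathrm{DCI}_P$ are integers of size at most $m^2$. An approximation with $\epsilon=1/(2m^2)$ therefore contains a plan attaining this maximum, and reveals $\kappa$.

(b) Minimum vertex cover in cubic graphs has no PTAS unless P = NP [1]. Let $\Gamma$ be cubic, with minimum cover size $\nu$. Then $m=3r/2$ and $\nu\ge r/2$. Add a mouth $s$ of length $m$, adjacent to every original vertex. The network has $r+2m$ sites and total length $2m$.

Leave open the sites between $s$ and a minimum cover, and one site joining each terminal to that cover. Dam all other sites. This plan has DCI$_P=1$ and energy $r+m-\nu$. An $\epsilon$-approximation thus contains a plan with DCI$_P\ge1-\epsilon$ and at most $m+\nu+\epsilon(r+m)$ open sites.

In this plan, suppose the component of $s$ contains $q$ terminals and a set $U$ of original vertices. Then $q+|U|\le m+\nu+\epsilon(r+m)$. Moreover,
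$$4m^2(1-\epsilon)\le(m+q)^2+(m-q)^2,$$
so $q\ge(1-2\epsilon)m$. The set $U$ covers the $q$ corresponding edges of $\Gamma$. Adding one end of each other edge gives a vertex cover of size at most
$$|U|+m-q\le\nu+\epsilon(r+5m)\le(1+17\epsilon)\nu .$$
Converting every output plan in this way and keeping the smallest cover would give a PTAS for cubic vertex cover. $\square$

A minor-closed class of unbounded treewidth contains all planar graphs [16]. Theorems 1, 2 and 4 thus yield a classification.

**Corollary 1.** *Assume P $\ne$ NP, and let $\mathcal G$ be a minor-closed class. For free-flowing instances on $\mathcal G$, the energy–DCI$_P$ frontier has an FPTAS if and only if $\mathcal G$ has bounded treewidth. It has a PTAS if and only if $\mathcal G$ is not the class of all graphs, and in that case it has an EPTAS.*

## 7 CONCLUSION

The approximability of the energy–connectivity frontier does not depend on the river being a tree or on dams being impassable. The FPTAS extends to bounded treewidth. Free-flowing instances have a PTAS on every proper minor-closed class, and on arbitrary networks they lose only a constant factor in benefits such as energy.

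These are worst-case guarantees. The constants grow quickly with treewidth, we report no experiments, and we claim no speed-up on trees. Two questions remain open. We do not know whether the factor $1/3$ in Theorem 3 is optimal. We also do not treat unbounded treewidth when some barriers cannot be made fully passable, or when opening a site costs money, as in barrier removal.

## REFERENCES

[1] P. Alimonti and V. Kann. 2000. Some APX-completeness results for cubic graphs. *Theoretical Computer Science* 237.

[2] H. L. Bodlaender. 1996. A linear-time algorithm for finding tree-decompositions of small treewidth. *SIAM Journal on Computing* 25.

[3] H. L. Bodlaender and T. Hagerup. 1998. Parallel algorithms with optimal speedup for bounded treewidth. *SIAM Journal on Computing* 27.

[4] S. Bandyapadhyay et al. 2024. Robust contraction decomposition for minor-free graphs and its applications. arXiv:2412.04145. (Theorem 1.1 states the result of [7] in the form used here.)

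[5] C. Chekuri, J. Vondrák, and R. Zenklusen. 2010. Dependent randomized rounding via exchange properties of combinatorial structures. In *FOCS*.

[6] D. Cote, D. G. Kehler, C. Bourne, and Y. F. Wiersma. 2009. A new measure of longitudinal connectivity for stream networks. *Landscape Ecology* 24.

[7] E. D. Demaine, M. Hajiaghayi, and K. Kawarabayashi. 2011. Contraction decomposition in $H$-minor-free graphs and algorithmic applications. In *STOC*. See also [4].

[8] W. Feng, Y. Fu, and H. Guo. 2026. Approximating two-terminal network reliability. arXiv:2608.02523.

[9] C. St. J. A. Nash-Williams. 1961. Edge-disjoint spanning trees of finite graphs. *Journal of the London Mathematical Society* 36.

[10] M. R. Garey and D. S. Johnson. 1977. The rectilinear Steiner tree problem is NP-complete. *SIAM Journal on Applied Mathematics* 32.

[11] M. Grimson et al. 2024. Scaling up Pareto optimization for tree structures with affine transformations: Evaluating hybrid floating solar-hydropower systems in the Amazon. In *AAAI*.

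[12] F. Jaeger. 1979. Flows and generalized coloring theorems in graphs. *Journal of Combinatorial Theory, Series B* 26.

[13] P. N. Klein. 2008. A linear-time approximation scheme for TSP in undirected planar graphs with edge-weights. *SIAM Journal on Computing* 37.

[14] J. M. Könen, H. Röglin, and T. Stuck. 2025. Parameterized algorithms for computing Pareto sets. arXiv:2509.06124.

[15] C. H. Papadimitriou and M. Yannakakis. 2000. On the approximability of trade-offs and optimal access of web sources. In *FOCS*.

[16] N. Robertson and P. D. Seymour. 1986. Graph minors. V. Excluding a planar graph. *Journal of Combinatorial Theory, Series B* 41.

[17] A. Rosenthal. 1977. Computing the reliability of complex networks. *SIAM Journal on Applied Mathematics* 32.

[18] Q. Shi, J. M. Gomes-Selman, R. García-Villacorta, S. Sethi, A. S. Flecker, and C. P. Gomes. 2018. Efficiently optimizing for dendritic connectivity on tree-structured networks in a multi-objective framework. In *COMPASS*.

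[19] A. Schrijver. 2003. *Combinatorial Optimization: Polyhedra and Efficiency*, Chapter 51. Springer. See also [9].

[20] L. G. Valiant. 1979. The complexity of enumeration and reliability problems. *SIAM Journal on Computing* 8.

[21] X. Wu et al. 2018. Efficiently approximating the Pareto frontier: Hydropower dam placement in the Amazon basin. In *AAAI*.

[22] X. Wu, D. Sheldon, and S. Zilberstein. 2014. Stochastic network design in bidirected trees. In *NIPS*.
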